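\documentclass[a4paper]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{epigraph}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{propos}[thm]{Proposition}
\newtheorem{corol}[thm]{Corollary}
\newtheorem{defin}[thm]{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Var}{\operatorname{Var}}

\title{The Undersampling Dimension of Multivariate Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many observations are needed to estimate the multivariate mutual information $I_k$, and more generally any symmetric linear combination of the joint entropies of $n$ variables with $r$ values. The minimax error is given by an explicit formula, up to constants that depend neither on $n$, nor on $r$, nor on the coefficients. For $I_k$, at fixed $r$ and fixed accuracy, the necessary and sufficient sample size has order $(r+1)^kk^{-3/2}+4^kk^{-1}$. This is exponentially more than is needed to learn the joint law itself. For $r\geq4$, a sample of the same order is needed merely to tell $I_k\geq1$ from $I_k\leq-1$. The worst-case form of the undersampling dimension of Baudot, Tapia, Bennequin and Goaillard is thereby found up to an additive constant. We also give the optimal inequalities between $I_k$ and the individual entropies in every degree, and we show that binary variables attain the extreme size of every symmetric information function up to a universal factor.
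\end{abstract}

\epigraph{\textit{``The data may not contain the answer.''}}{John W. Tukey}

\tableofcontents

\section{Introduction}

The data considered here form a table with $m$ rows and $n$ columns. The rows are independent observations of variables $X_1,\dots,X_n$, each having $r$ possible values, under an unknown law $P$. Baudot, Tapia, Bennequin and Goaillard \cite{BTBG} describe such a table by its \emph{information landscape}, the collection of the multivariate mutual informations
\[
I_k(X_1;\dots;X_k)=\sum_{A\subset[k]}(-1)^{|A|-1}H(X_A)
\]
of all groups of columns. They read a large positive value as covariation and a large negative value as synergy. They apply the method to gene expression, with $r=9$ and degrees $k$ up to $11$.

The method depends on knowing the \emph{undersampling dimension} $k_u$, the degree beyond which $m$ observations no longer determine $I_k$. In \cite{BTBG} it is chosen by an empirical rule: one stops when too many empirical joint entropies reach their ceiling $\ln m$. The same article asks, in its Section 2.3, which inequalities bound $I_k$ for $k\geq4$. We treat both questions, and the answer to the first uses the answer to the second.\\

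The functions $I_k$ go back to McGill \cite{McGill} and Hu Kuo Ting \cite{Hu}. They belong to the family of symmetric linear combinations of joint entropies, studied by Te Sun Han \cite{Han}. So do the total correlation of Watanabe \cite{Watanabe}, Han's dual total correlation, the neural complexity of Tononi, Sporns and Edelman \cite{TSE}, and the O-information of Rosas and colleagues \cite{Rosas}.

The estimation of a single entropy is well understood. After the work of Paninski \cite{Paninski} and of Valiant and Valiant \cite{VV}, Wu and Yang \cite{WY} and Jiao, Venkat, Han and Weissman \cite{JVHW} showed that on $r$ letters the minimax error has order $r/(m\ln r)+(\ln r)/\sqrt m$, for $m\gtrsim r/\ln r$. The pairwise mutual information is also treated in \cite{JVHW}.

Adding these errors term by term gives an upper bound for any combination of entropies, but it gives no lower bound. The $2^k$ entropies in $I_k$ come from one law and one sample, and they alternate in sign, so their errors could cancel almost entirely. We know of no earlier lower bound for $I_k$ that exceeds the cost of one joint entropy.\\

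Let $h_j$ be the mean of $H(X_A)$ over the sets $A$ of size $j$. Our main result, Theorem \ref{thm:main}, is that for \emph{every} function $F=\sum_{j=1}^kc_jh_j$ and every $m\geq r^k/(k\ln r)$, the minimax error is, up to universal constants,
\begin{equation}\label{eq:intro}
\frac1m\,\max_j\frac{|c_j|\,r^j}{j\ln r}\;+\;\frac{\ln r}{\sqrt m}\,\max_d\Big|\sum_jc_j\min(j,d)\Big|.
\end{equation}
The first term ignores the signs of the coefficients, so no choice of signs can cancel the undersampling bias. It is also a maximum and not a sum, so the biases of the different degrees do not accumulate. The second term is the range of $F$ divided by $\sqrt m$. For $I_k$, formula \eqref{eq:intro} gives
\[
k_u\sim\frac{\ln m}{\ln\max(r+1,4)},
\]
whereas the joint law and the joint entropy remain accessible up to the degree $\ln m/\ln r$.\\

We first introduce the symmetric information functions and bound them, together with their pointwise versions. Second, we construct two random measures whose difference isolates a single degree, and we deduce the size of every symmetric information function on a fixed alphabet. Third, we state the minimax theorem and its consequences. The optimal estimator and the statistical lower bounds are in the section Material and Methods.

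\section{Results}

\subsection{Symmetric information functions}

Logarithms are natural, $r\geq2$, and $E=[r]^n$. We write $a\lesssim b$ if $a\leq Cb$ for a universal constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The standard deviation is denoted $\sd$.

\begin{defin}
Let $h_j(P)=\binom nj^{-1}\sum_{|A|=j}H(X_A)$. A \emph{symmetric information function} of degree $k$, $1\leq k\leq n$, is a function $F=\sum_{j=1}^kc_jh_j$ with real coefficients and $c_k\neq0$. We put
\[
S_d=\sum_{j=1}^kc_j\min(j,d)\quad(d=0,1,2,\dots),\qquad V=\max_d|S_d|,\qquad M=\max_{1\leq j\leq k}\frac{|c_j|\,r^j}{j\ln r}.
\]
\end{defin}

The coefficients $c_j=(-1)^{j-1}\binom kj$ give $I_k$ when $n=k$. When $n>k$ they give the mean of $I_k$ over all groups of $k$ variables, which is the mean information path of \cite{BTBG}.

Since $c_j=2S_j-S_{j-1}-S_{j+1}$, we have $|c_j|\leq4V$ for $j\geq1$. We set $c_0=-\sum_{j\geq1}c_j$. For $j\geq1$ we have $|c_j|r^{3j/4}\leq Mr^{-j/4}j\ln r\lesssim M2^{-j/8}$, and therefore
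\begin{equation}\label{eq:sum}
\sum_{j=0}^k|c_j|\,r^{3j/4}\lesssim M.
\end{equation}

A \emph{box} of degree $j$ is a set $B=\{x\in E:x_A=a\}$ with $|A|=j$ and $a\in[r]^A$. Its weight is $c_B=c_j/\binom nj$. Sums over $B$ run over all boxes of degrees $0,\dots,k$. For a non-negative measure $\lambda$ on $E$, let $\lambda_B$ be the mass of $B$ and $|\lambda|$ the total mass. Our choice of $c_0$ gives
\begin{equation}\label{eq:linear}
\sum_Bc_B\lambda_B=0.
\end{equation}
With $\phi(x)=x\ln x$, we extend $F$ to measures, and define its pointwise version on the support of $\lambda$, by
\[
F(\lambda)=-\sum_Bc_B\,\phi(\lambda_B),\qquad f_\lambda(x)=-\sum_{B\ni x}c_B\ln\lambda_B .
\]
By \eqref{eq:linear}, $F(t\lambda)=tF(\lambda)$ and $f_{t\lambda}=f_\lambda$ for $t>0$. Moreover $F(P)=\E_Pf_P$.

Suppose that a random measure has independent masses at distinct points. Let $\zeta_B$ be a function of the mass of $B$, with $\sd(\zeta_B)\leq s_j$ in degree $j$. The boxes with a given $A$ are disjoint, so the corresponding $\zeta_B$ are independent. The triangle inequality over $A$ then gives
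\begin{equation}\label{eq:sd}
\sd\Big(\sum_Bc_B\zeta_B\Big)\leq\sum_{j=0}^k|c_j|\,r^{j/2}s_j .
\end{equation}

We will also use the classical formula
\begin{equation}\label{eq:phi}
\phi(x)=\int_0^\infty\big(e^{-tx}-1+x(1-e^{-t})\big)\frac{dt}{t^2},\qquad x\geq0.
\end{equation}
Both sides vanish at $0$ and $1$ and have second derivative $1/x$. For fixed $x$ the integrand has constant sign, which justifies taking expectations under the integral below.

\begin{remark}
Formula \eqref{eq:phi} has a topological reading. To a sample of $(X_1,\dots,X_k)$ associate the simplicial complex with one facet $\{(1,x_1),\dots,(k,x_k)\}$ for each observation $x$. Its faces correspond to the occupied boxes. Let $\tilde\chi_t$ be its reduced Euler characteristic for a sample of Poisson size with mean $t$, with $\tilde\chi_t=0$ for the empty sample. A box is occupied with probability $1-e^{-tP_B}$, so \eqref{eq:linear} and \eqref{eq:phi} give
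\[
I_k=\int_0^\infty\E\tilde\chi_t\;\frac{dt}{t^2}.
\]
Our estimator extrapolates this curve beyond the observed sample size. For $k=1$ this is the link between entropy and the species accumulation curve \cite{Chao}. Other relations between $I_k$ and Euler characteristics appear in \cite{Mainiero,HL}, and a related expansion appears in \cite{DM}.
\end{remark}

\subsection{Information inequalities in every degree}

\begin{lemma}\label{lem:pointwise}
For every law $P$ on $E$ we have $|F(P)|\leq V\ln r$ and $(\E_Pf_P^2)^{1/2}\lesssim V\ln r$.
\end{lemma}

\begin{proof}
For a permutation $\sigma$ of $[n]$, consider the random variables
\[
Y_j=-\ln P(X_{\sigma_n}\mid X_{\sigma_1},\dots,X_{\sigma_j})\quad(0\leq j\leq k-1),\qquad Y_k=0 .
\]
Let $\iota_j(x)$ be the mean of $-\ln P(x_A)$ over $|A|=j$. For $j<k$, the mean of $Y_j$ over $\sigma$ is $\iota_{j+1}-\iota_j$. Since $f_P=\sum_jc_j\iota_j$ and $\sum_{l<j}Y_l=\sum_{d=1}^k\min(j,d)(Y_{d-1}-Y_d)$, the function $f_P$ is the mean over $\sigma$ of
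\[
f^\sigma=\sum_{d=1}^kS_d\,(Y_{d-1}-Y_d).
\]
It suffices to bound $f^\sigma$ for a fixed $\sigma$.

For $j<k$ let $\mathcal F_j$ be generated by $X_{\sigma_n},X_{\sigma_1},\dots,X_{\sigma_j}$, and let $\mathcal F_k=\mathcal F_{k-1}$. Bayes' rule gives $P(v|z,u)/P(z|u,v)=P(v|u)/P(z|u)$ on the support of $P$. Summing over $v$ shows that $e^{Y_j}$ is a supermartingale; the last step holds because $Y_{k-1}\geq0$. Also $\E e^{Y_0}\leq r$. By the maximal inequality, $Y^*=\max_jY_j$ satisfies $\Pr(Y^*>t)\leq re^{-t}$, so $\|Y^*\|_2\lesssim\ln r$.

By Jensen's inequality, $v_d=\E[Y_{d-1}-Y_d\mid\mathcal F_{d-1}]$ is non-negative. Put $\Xi=\sum_dv_d$. Then $|\E f^\sigma|\leq V\,\E\Xi=V\,\E Y_0\leq V\ln r$, which is the first claim.

For the second, we use the usual energy estimate. As $\E[\sum_{l\geq d}v_l\mid\mathcal F_{d-1}]=Y_{d-1}$,
\[
\E\,\Xi^2\leq2\sum_d\E[v_dY_{d-1}]\leq2\,\E[\Xi Y^*],\qquad\text{so}\qquad\|\Xi\|_2\leq2\|Y^*\|_2 .
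\]
The variables $Y_{d-1}-Y_d-v_d$ are orthogonal and their sum is $Y_0-\Xi$. Hence
\[
\|f^\sigma\|_2\leq V\|\Xi\|_2+V\|Y_0-\Xi\|_2\leq5V\|Y^*\|_2 .\qedhere
\]
\end{proof}

For $I_k$ with $k\geq2$, two summations of alternating binomial coefficients give
\begin{equation}\label{eq:Sd}
S_d=\sum_{j<d}(-1)^j\binom{k-1}j=(-1)^{d-1}\binom{k-2}{d-1},\qquad V=V_k:=\binom{k-2}{\lfloor k/2\rfloor-1}\asymp\frac{2^k}{\sqrt k}.
\end{equation}
Note that $V_{k+1}\leq2V_k$. The inequalities asked for in \cite{BTBG} are the following.

\begin{propos}\label{prop:ineq}
Let $k\geq2$, and let $V_k^+$ (resp.\ $V_k^-$) be the largest $\binom{k-2}l$ with $l$ even (resp.\ odd). For any finite variables,
\[
-V_k^-\min_iH(X_i)\leq I_k(X_1;\dots;X_k)\leq V_k^+\min_iH(X_i),
\]
and both constants are optimal.
\end{propos}

\begin{proof}
Fix $i$. For $j<k$ let $\eta_j$ be the mean of $H(X_i|X_A)$ over the sets $A\subset[k]\setminus\{i\}$ of size $j$, and let $\eta_k=0$. Then
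\[
I_k=\sum_{j<k}(-1)^j\binom{k-1}j\eta_j=\sum_{d=1}^kS_d(\eta_{d-1}-\eta_d).
\]
The differences $\eta_{d-1}-\eta_d$ are non-negative and have sum $H(X_i)$, which gives the inequalities.

Now evaluate a uniform random polynomial of degree less than $d$ at $k$ distinct points of a field with $q\geq k$ elements. The values satisfy $H(X_A)=\min(|A|,d)\ln q$, so $I_k=S_d\ln q$.
\end{proof}

For $k=3,4,5,6$, the ratio $I_k/\min_iH(X_i)$ thus lies in $[-1,1]$, $[-2,1]$, $[-3,3]$ and $[-4,6]$ respectively.

\begin{remark}
This proposition and the first claim of Lemma \ref{lem:pointwise} are elementary. They rest on the monotonicity of mean conditional entropies used by Han \cite{Han}. Reed--Solomon codes were used as maximizers of other multivariate measures in \cite{Reing}. For a linear code, $|I_k|/\ln q$ is the beta invariant of Crapo \cite{Crapo}. These extremal examples need an alphabet that grows with the number of variables, and the next two subsections remove this restriction.
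\end{remark}

\subsection{Separation of the degrees}\label{sec:sep}

We use two ensembles with matching moments, a method developed in \cite{LNS,VV,WY}. The new difficulty is that a perturbation designed for the boxes of one degree also acts on all other degrees, and these effects may cancel. We therefore add a common background of atoms, and vary its density to isolate one degree.\\

Let $D\geq3$ be an integer, and put
\[
U=\{1^2,2^2,\dots,D^2\}\cup\{2,3,5,6,7,8\},\qquad w_u=\prod_{v\in U\setminus\{u\}}\frac v{v-u},\qquad W(t)=\sum_{u\in U}w_u(1-e^{-ut}).
\]

\begin{lemma}\label{lem:w}
Uniformly in $D$:
\begin{enumerate}
\item[(a)] $\sum_uw_uu^l=0$ for $1\leq l\leq D$;
\item[(b)] $\sum_u|w_u|u^4\lesssim1$;
\item[(c)] $0\leq W(t)\leq\min(1,6t^3)$, and $W(t)\geq1/2$ for $t\geq7$.
\end{enumerate}
\end{lemma}

\begin{proof}
The $w_u$ are the Lagrange weights for evaluation at $0$ from the nodes $U$. This gives (a).

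For $u=i^2$, the factors of $|w_u|$ coming from the other squares have product $2D!^2/((D-i)!(D+i)!)\leq2$. The six remaining factors have product $O(u^{-6})$. For each of the six non-squares, the product defining $w_u$ converges as $D\to\infty$. This gives (b).

The partial fraction identity $\prod_u\frac u{u+s}=\sum_uw_u\frac u{u+s}$ shows that $W$ is the distribution function of a sum of independent exponential variables with rates $u\in U$. The rates $1,2,3$ give $W(t)\leq6t^3$. The sum has mean less than $7/2$, and Markov's inequality completes (c).
\end{proof}

Let $\nu_1$ and $\nu_0$ be the positive and negative parts of $\sum_uw_u\delta_u$. Fix a degree $i\in\{0,\dots,k\}$ and integers $K\geq1$ and $p\in[K,2K]$. For $h=0,1$, take a Poisson process of pairs $(x,u)$ in $E\times(0,\infty)$ with intensity
\[
r^i\,\mathrm{Unif}(E)\otimes\big(\nu_h+(p\ln2)\,\delta_K\big),
\]
and let $\mu_h=\sum u\,\delta_x$ be the resulting random measure on $E$. The atoms coming from $\delta_K$ form the \emph{background}. By (a), $\E\mu_0=\E\mu_1$.

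Put $z(t)=1-e^{-Kt}$ and $\psi_h(t)=\int(1-e^{-ut})\,d\nu_h(u)$, so that $\psi_1-\psi_0=W$. For a box $B$ of degree $j$, and with $y=r^{i-j}$,
\[
\E e^{-t\mu_{h,B}}=2^{-pyz(t)}e^{-y\psi_h(t)}.
\]
Hence \eqref{eq:phi} gives
\begin{equation}\label{eq:G}
\E\phi(\mu_{0,B})-\E\phi(\mu_{1,B})=G_p(y):=\int_0^\infty2^{-pyz(t)}\Delta(y,t)\frac{dt}{t^2},\qquad\Delta(y,t)=e^{-y\psi_0(t)}-e^{-y\psi_1(t)} .
\end{equation}
From (c) and $z(t)\geq1-e^{-t}$ we get, uniformly in $K$,
\begin{equation}\label{eq:bounds}
0\leq\Delta(y,t)\leq yW(t),\qquad\frac{W(t)}{z(t)t^2}\lesssim\min(1,t^{-2}).
\end{equation}
Since $y2^{-pyz}\lesssim1/z$, it follows that $0\leq G_p(y)\lesssim1$.

\begin{lemma}\label{lem:sep}
There is a universal choice of $K$ with the following property. Let $a_0,\dots,a_k$ be real numbers such that $|a_j|\leq|a_i|\max(1,r^{j-i})$ for all $j$. Then for some integer $p\in[K,2K]$,
\[
\Big|\sum_ja_jG_p(r^{i-j})\Big|\gtrsim|a_i| .
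\]
\end{lemma}

\begin{proof}
Let $\tau(v)=4\cdot2^{-v}(1-2^{-v})=1-(2^{1-v}-1)^2$ for $v\geq0$. We have $0\leq\tau(v)\leq\min(1,3v,4\cdot2^{-v})$, and $\tau\leq0.92$ outside $(1/2,3/2)$. Expand $\tau(v)^K=\sum_{p=K}^{2K}\xi_p2^{-pv}$, where $\sum_p|\xi_p|=8^K$, and set
\[
\Gamma(y)=\sum_p\xi_pG_p(y)=\int_0^\infty\tau(yz(t))^K\Delta(y,t)\frac{dt}{t^2}\geq0 .
\]
In the three estimates that follow, the constants do not depend on $K$, $D$ or $r$.

\emph{The degree $i$.} For $t\geq7$, Lemma \ref{lem:w} gives $\Delta(1,t)\geq e^{-\psi_1(t)}W(t)\gtrsim1$. On the same range $\tau(z(t))^K\geq(1-e^{-14K})^K\geq1/2$. So $\Gamma(1)\geq\kappa$ for a universal $\kappa>0$.

\emph{The degrees $j>i$.} Here $y=r^{i-j}\leq1/2$, so $\tau(yz)^K\leq3y\cdot0.92^{K-1}$. By \eqref{eq:bounds}, $\Gamma(y)\lesssim0.92^Ky^2$. As $|a_j|\leq|a_i|/y$,
\[
\sum_{j>i}|a_j|\,\Gamma(r^{i-j})\lesssim0.92^K|a_i| .
\]

\emph{The degrees $j<i$.} Here $y\geq2$ runs through a geometric progression of ratio $r\geq2$, so
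\[
\sum_yy\,\tau(yz)\leq4\sum_yy2^{-yz}\lesssim1/z.
\]
For $t\geq2/K$ we have $yz(t)\geq3/2$, so the remaining factor $\tau(yz)^{K-1}$ is at most $0.92^{K-1}$. For $t<2/K$ we bound that factor by $1$. With \eqref{eq:bounds} we obtain
\[
\sum_{j<i}|a_j|\,\Gamma(r^{i-j})\lesssim(0.92^K+1/K)\,|a_i| .
\]

For a large universal $K$ it follows that $|\sum_ja_j\Gamma(r^{i-j})|\geq\kappa|a_i|/2$. Hence some $p$ satisfies the claim with the constant $8^{-K}\kappa/2$.
\end{proof}

From now on $K$ has this universal value.

\subsection{The size of information functions on a fixed alphabet}

\begin{thm}\label{thm:range}
For every $n$, every $r\geq2$ and every symmetric information function $F$,
\[
\max_P|F(P)|\asymp V\ln r .
\]
\end{thm}

\begin{proof}
The upper bound is Lemma \ref{lem:pointwise}. The function $F$ is additive when each variable is replaced by a tuple taken from independent systems. Taking $\lfloor\log_2r\rfloor$ independent copies of a binary system, we reduce the lower bound to the case $r=2$. Let $\rho=\max_P|F(P)|$ in this case.

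Choose $i\in\{0,\dots,k\}$ maximizing $|c_i|$. Take $D=3$, and apply Lemma \ref{lem:sep} to $a_j=c_j2^j$. By \eqref{eq:G},
\[
2^i|c_i|\lesssim|\E F(\mu_1)-\E F(\mu_0)|\leq\rho\,(\E|\mu_0|+\E|\mu_1|)\lesssim2^i\rho .
\]
Thus $\max_j|c_j|\lesssim\rho$.

Next, let $\mathsf G$ be a uniform random $d\times n$ matrix over $\mathbb F_2$, and $P_{\mathsf G}$ the uniform law on its row space. Then $H(X_A)$ is $\ln2$ times the rank of the columns indexed by $A$. For $|A|=j$, this rank is $\min(j,d)-\delta$, where $\delta$ is the dimension of the kernel on the smaller side of the submatrix. Counting non-zero kernel vectors gives $\E\delta\leq\E(2^\delta-1)\leq2^{-|j-d|}$. Therefore
\[
|\E F(P_{\mathsf G})-S_d\ln2|\leq3\max_j|c_j|\lesssim\rho .
\]
Since $|\E F(P_{\mathsf G})|\leq\rho$, we get $|S_d|\lesssim\rho$ for every $d$.
\end{proof}

\begin{remark}
Random laws were shown by Buzzi and Zambotti \cite{BZ} to be asymptotic maximizers of the neural complexity. There the coefficients are small compared with $V$. For $I_k$ they are as large as $V$, and Lemma \ref{lem:sep} supplies the missing step.
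\end{remark}

\begin{corol}\label{cor:signs}
For every $k\geq3$ there are laws $Q^+$ and $Q^-$ of $k$ binary variables such that $I_k(Q^+)=-I_k(Q^-)\gtrsim2^k/\sqrt k$.
\end{corol}

\begin{proof}
Take $k-1$ binary variables with $|I_{k-1}|\gtrsim V_{k-1}$. Duplicating $X_{k-1}$ gives $I_k=I_{k-1}$. Alternatively, replace $X_{k-1}$ by the two variables $Z$ and $X_{k-1}+Z\bmod2$, where $Z$ is an independent fair bit. This gives
\[
I_k=\sum_{A\subset[k-2]}(-1)^{|A|-1}\big(H(X_A,X_{k-1})-H(X_A)-\ln2\big)=-I_{k-1}.\qedhere
\]
\end{proof}

\subsection{The minimax error and the undersampling dimension}

\begin{defin}
The minimax error is $R_m(F)=\inf_{\widehat F}\sup_P\big(\E(\widehat F-F(P))^2\big)^{1/2}$. Here $P$ ranges over all laws on $E$, and $\widehat F$ over all, possibly randomized, functions of $m$ independent observations of law $P$.
\end{defin}

\begin{thm}\label{thm:main}
For all $n\geq k\geq1$ and $r\geq2$, every symmetric information function $F$ of degree $k$, and every integer $m\geq r^k/(k\ln r)$,
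\[
R_m(F)\asymp\frac Mm+\frac{V\ln r}{\sqrt m}.
\]
In particular, for $k\geq2$,
\begin{equation}\label{eq:Ik}
R_m(I_k)\asymp\frac{(r+1)^k}{m\,k\ln r\,\sqrt{1+k/r}}+\frac{2^k\ln r}{\sqrt{km}} .
\end{equation}
\end{thm}

\begin{proof}
The upper bound is Proposition \ref{prop:upper}. The lower bound follows from Propositions \ref{prop:two} and \ref{prop:hidden}.

For $I_k$, the value of $V$ is \eqref{eq:Sd}. To compute $M$, use $\binom kj/j\asymp\binom{k+1}{j+1}/k$. The binomial law with parameters $k+1$ and $r/(r+1)$ has a mode that is at least $2$. Its largest probability has order $(1+\text{variance})^{-1/2}\asymp(1+k/r)^{-1/2}$. This gives the first term of \eqref{eq:Ik}.
\end{proof}

The case $n=1$ is the theorem of \cite{WY,JVHW}. The restriction on $m$ does not affect the sample size needed for a small error.

\begin{corol}\label{cor:size}
There is a universal $\kappa>0$ such that, for $0<\varepsilon\leq\kappa Mr^{-k}k\ln r$, and in particular for $\varepsilon\leq\kappa|c_k|$, the least $m$ with $R_m(F)\leq\varepsilon$ satisfies
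\[
m\asymp\frac M\varepsilon+\frac{V^2\ln^2r}{\varepsilon^2}.
\]
\end{corol}

\begin{proof}
Let $m_0=\lceil r^k/(k\ln r)\rceil$. Theorem \ref{thm:main} gives $R_{m_0}(F)>\varepsilon$ if $\kappa$ is small. As $R_m$ is non-increasing in $m$, the least admissible $m$ exceeds $m_0$, and the theorem applies.
\end{proof}

Substituting the coefficients gives the following orders of magnitude, for $n\geq3$.

\begin{center}
\begin{tabular}{llll}
\hline
Function & $F$ & $M\ln r$ & $V$\\
\hline
Joint entropy & $h_n$ & $r^n/n$ & $n$\\
Total correlation & $nh_1-h_n$ & $r^n/n$ & $n$\\
Dual total correlation & $nh_{n-1}-(n-1)h_n$ & $r^n$ & $n$\\
O-information & $nh_1-nh_{n-1}+(n-2)h_n$ & $r^n$ & $n$\\
Neural complexity & $\sum_j(h_j-\frac jnh_n)$ & $r^n$ & $n^2$\\
$I_n$ & $\sum_j(-1)^{j-1}\binom njh_j$ & $(r+1)^n/(n\sqrt{1+n/r})$ & $2^n/\sqrt n$\\
\hline
\end{tabular}
\end{center}

\begin{corol}\label{cor:ku}
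Fix $r$ and $\varepsilon>0$, and let $k_u(m)$ be the largest $k$ with $R_m(I_k)\leq\varepsilon$. As $m\to\infty$,
\[
k_u(m)=\frac{\ln m+\frac32\ln\ln m}{\ln(r+1)}+O(1)\quad\text{if }r\geq4,\qquad k_u(m)=\frac{\ln m+\ln\ln m}{\ln4}+O(1)\quad\text{if }r=2,3 .
\]
\end{corol}

\begin{proof}
For $I_k$ the quantity $Mr^{-k}k\ln r$ tends to infinity with $k$, so Corollary \ref{cor:size} applies for all large $k$. The least sample size is then $(r+1)^kk^{-3/2}+4^kk^{-1}$, up to factors depending only on $r$ and $\varepsilon$. The first term dominates exactly when $r\geq4$. Taking logarithms gives the result.
\end{proof}

The interpretation of a landscape rests first on the signs of the $I_k$. The next statement, proved in Section \ref{sec:sign}, shows that the signs are also expensive to find.

\begin{thm}\label{thm:sign}
Fix $r\geq3$. There is $\delta_r>0$ such that, for all large $k$, no test using at most $\delta_r(r+1)^kk^{-3/2}$ observations separates the laws with $I_k\geq1$ from the laws with $I_k\leq-1$ with both error probabilities at most $1/3$. For $r\geq4$ this order is optimal.
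\end{thm}

\section{Discussion}

The two bases in the sample size of $I_k$ have different origins. The number $(r+1)^k$ counts the boxes of all degrees, since each variable is either left free or given one of $r$ values. Our lower bound shows that, up to polynomial factors, one law can make the errors of all these boxes add up despite their alternating signs. The number $4^k/k$ is the order of the squared range of $I_k$, which by Theorem \ref{thm:range} is attained by bits. It prevails for binary and ternary data.

Estimating each entropy optimally and adding the errors gives, for $I_k$, a bound of order $(r+1)^k/(mk\ln r)+k2^k\ln r/\sqrt m$. Theorem \ref{thm:main} shows that its exponential factors cannot be improved. Its two terms are nevertheless too large, by the factors $\sqrt{1+k/r}$ and $k^{3/2}$ respectively.\\

The results also show a limit of the saturation rule of \cite{BTBG}. Fix $r\geq3$ and let $r^k\ll m\ll(r+1)^kk^{-3/2}$. Then the empirical law is close to $P$ in total variation, each joint entropy can be estimated accurately, and no empirical entropy can reach $\ln m$. The rule reports no undersampling, and yet no method finds the sign of $I_k$ for every law with $|I_k|\geq1$. This concerns inference on $P$. It does not affect the use of the landscape as a description of the raw table, which \cite{BTBG} also proposes.\\

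Our statements are about the worst case, and particular laws may be much easier. The constants are universal but have not been optimized, so the formulas do not give a numerical $k_u$ for a given experiment. We have not determined the order of $R_m$ for $m<r^k/(k\ln r)$, where it is at least of order $|c_k|$. We also do not know an analogue of \eqref{eq:intro} for non-symmetric combinations, such as the Bethe functions in the appendix of \cite{BTBG}.

\section{Material and Methods}

\subsection{Estimation in one box}

We estimate $e^{-t\lambda}$ in \eqref{eq:phi} from a Poisson count $N$ with mean $\lambda$. For $t\leq1$ we use the unbiased estimator $(1-t)^N$. For $t=1+s>1$ we use the smoothed Good--Toulmin estimator of Orlitsky, Suresh and Wu \cite{OSW}. Related smoothings were applied to the entropy in \cite{HOSW}. We let the smoothing depend on $s$, so that the bias decays on both sides of a single scale of $\lambda$.

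Let $\mathsf H_N=\sum_{l=1}^N1/l$, let $\gamma$ be Euler's constant, and let $\Lambda_\rho$ denote a Poisson variable with mean $\rho$. For $T>0$ and integers $N\geq0$ define
\begin{equation}\label{eq:g}
g_T(N)=N\mathsf H_N+\int_0^\infty\frac{(-s)^N\Pr(\Lambda_{T/s}\geq N)-1}{(1+s)^2}\,ds .
\end{equation}
Note that $g_T(0)=0$. Put $\omega(y)=\min(y,1/y)^{1/4}$, with $\omega(0)=0$.

\begin{lemma}\label{lem:g}
There is a universal number $\kappa_0$ such that, for $N$ Poisson with mean $\lambda>0$,
\[
|\E g_T(N)-\phi(\lambda)-\kappa_0\lambda|\lesssim\frac{\omega(T\lambda)}T,\qquad\sd\big(g_T(N)-N(1+\gamma+\ln\lambda)\big)\lesssim e^T .
\]
\end{lemma}

\begin{proof}
Since $\Pr(\Lambda_\rho\geq l)\leq\rho^l/l!$, we have $s^l\Pr(\Lambda_{T/s}\geq l)\leq T^l/l!\leq e^T$. So the integral in \eqref{eq:g} is bounded in absolute value by $1+e^T$.

\emph{Bias.} By induction on $N$,
\[
N\mathsf H_N-N=\int_0^1\big((1-t)^N-1+tN\big)\frac{dt}{t^2}.
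\]
Thus $\E[N\mathsf H_N]$ is the part $t\leq1$ of \eqref{eq:phi}, up to a universal multiple of $\lambda$.

For $t=1+s$, put $\rho=T/s$ and $q(v)=\sum_{l\geq0}\Pr(\Lambda_\rho\geq l)(-v)^l/l!$. The bias in the estimation of $e^{-t\lambda}$ is
\[
b_s=e^{-\lambda}\big(q(s\lambda)-e^{-s\lambda}\big),
\]
and the quantity to be bounded is $\int_0^\infty b_s(1+s)^{-2}ds$. We have $q(0)=1$ and $q'(v)+q(v)=e^{-\rho}J_0(2\sqrt{\rho v})$, where $J_0$ is the Bessel function. Hence, as in \cite[Lemma 6]{OSW},
\[
q(v)-e^{-v}=e^{-\rho}\int_0^ve^{u-v}J_0(2\sqrt{\rho u})\,du .
\]
We use the bound $|J_0(x)|\leq\min(1,x^{-1/2})$ \cite[Theorem 7.31.2]{Szego}, together with $\int_0^ve^{u-v}du\leq v^{1/4}$ and $\int_0^ve^{u-v}u^{-1/4}du\lesssim v^{-1/4}$. They give
\[
|b_s|\lesssim e^{-\rho}\min\big((T\lambda/\rho)^{1/4},(T\lambda)^{-1/4}\big).
\]
Bounding $(1+s)^{-2}$ by $s^{-2}$ and changing the variable to $\rho$, with $ds/s^2=-d\rho/T$, proves the first claim.

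\emph{Fluctuation.} It remains to treat $\ell(N)=N\mathsf H_N-N(1+\gamma+\ln\lambda)$. The Poisson Poincar\'e inequality \cite{LP} states that $\Var\ell(N)\leq\lambda\,\E(\ell(N+1)-\ell(N))^2$. The increment is $\mathsf H_N-\gamma-\ln\lambda$, which differs from $\ln((N+1)/\lambda)$ by at most $1/(N+1)$. We have $\E(N+1)^{-2}\leq\E(N+1)^{-1}\leq1/\lambda$. From $\ln^2x\leq x+1/x-2$ we also get $\E\ln^2((N+1)/\lambda)\leq1/\lambda$. Therefore $\Var\ell(N)\leq4$.
\end{proof}

\subsection{Estimation of an information function: upper bound}

\begin{propos}\label{prop:upper}
For every $m\geq1$, $R_m(F)\lesssim M/m+V\ln r/\sqrt m$.
\end{propos}

\begin{proof}
Suppose first that the sample size is Poisson with mean $m$, where $m>0$ may be real. The counts $N_x$ are then independent Poisson variables with means $\lambda_x=mP(x)$. Put $T_0=1$ and $T_j=\frac14j\ln r$ for $j\geq1$, and write $g_B=g_{T_j}$ for a box of degree $j$. The estimator is
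\[
\widehat F=-\frac1m\sum_Bc_B\,g_B(N_B).
\]
Only occupied boxes contribute, and we omit the boxes of probability zero.

\emph{Fluctuation.} By \eqref{eq:linear},
\[
m\widehat F=\sum_xN_xf_P(x)-\sum_Bc_B\big(g_B(N_B)-N_B(1+\gamma+\ln\lambda_B)\big).
\]
The first sum has variance $m\,\E_Pf_P^2\lesssim mV^2\ln^2r$, by Lemma \ref{lem:pointwise}. By Lemma \ref{lem:g}, \eqref{eq:sd} and \eqref{eq:sum}, the second has standard deviation $\lesssim\sum_j|c_j|r^{3j/4}\lesssim M$.

\emph{Bias.} Choose a permutation $\sigma$ and a point $x\in E$ independently and \emph{uniformly}. Let $B_j$ be the box containing $x$ that fixes the coordinates $\sigma_1,\dots,\sigma_j$, and let $Z_j=T_j\lambda_{B_j}$. Then $B_j$ is uniform among the boxes of degree $j$. By \eqref{eq:linear} and Lemma \ref{lem:g},
\[
m\,|\E\widehat F-F(P)|\lesssim\sum_{j=0}^k\frac{|c_j|r^j}{T_j}\,\E\omega(Z_j)\lesssim M\sum_{j=0}^k\E\omega(Z_j).
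\]
We show that the last sum is bounded. Its terms $j=0,1$ are at most $1$. For $2\leq j<k$,
\[
\E[Z_{j+1}\mid B_1,\dots,B_j]=\frac{j+1}{jr}Z_j\leq\frac34Z_j .
\]
The inequality also holds for $j=k$ if we set $Z_{k+1}=0$. The function $\Phi(y)=y^{1/4}/(1+y^{1/4})$ is increasing and concave, takes values in $[0,1)$, and satisfies $\Phi(y)-\Phi(3y/4)\gtrsim\omega(y)$. Jensen's inequality gives
\[
\E\omega(Z_j)\lesssim\E\Phi(Z_j)-\E\Phi(Z_{j+1})\qquad(2\leq j\leq k),
\]
and the right-hand sides telescope.

\emph{Fixed sample size.} Given $m$ observations, draw a Poisson number $m'$ with mean $m/2$. If $m'\leq m$, apply the estimator with parameter $m/2$ to the first $m'$ observations. Otherwise return $0$. The second event has probability at most $2/m$, and $|F|\leq V\ln r$, so it adds at most $V\ln r\sqrt{2/m}$ to the error.
\end{proof}

\subsection{Lower bound: two neighboring laws}

\begin{propos}\label{prop:two}
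For every $m\geq1$, $R_m(F)\gtrsim V\ln r/\sqrt m$.
\end{propos}

\begin{proof}
The function $F$ vanishes at a point mass, and by Theorem \ref{thm:range} there is a law with $|F|\gtrsim V\ln r$. The square roots of these two laws are non-negative unit vectors. They are joined by an arc of great circle of length at most $\pi/2$, whose points are square roots of laws.

Cut this arc into $\lceil4\sqrt m\rceil$ pieces of equal length $\vartheta$. The endpoints $P,P'$ of some piece satisfy $|F(P)-F(P')|\gtrsim V\ln r/\sqrt m$. The Hellinger affinity of their $m$-th powers is $\cos^m\vartheta$. So the squared total variation distance of these powers is at most $1-\cos^{2m}\vartheta\leq m\vartheta^2<1/4$. By Le Cam's two-point argument \cite[Chapter 2]{Tsybakov}, under one of the two laws any estimator errs by at least $|F(P)-F(P')|/2$ with probability at least $1/4$.
\end{proof}

\subsection{Lower bound: two indistinguishable ensembles}

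\begin{propos}\label{prop:hidden}
For every $m\geq r^k/(k\ln r)$, $R_m(F)\gtrsim M/m$.
\end{propos}

\begin{proof}
Let $i\geq1$ attain the maximum defining $M$, and put $L=i\ln r$. Since $r^j/j$ is non-decreasing, $m\geq e^L/L$.

Let $L_0$ be a large universal constant. If $L\leq L_0$, then $M\lesssim|c_i|\leq4V$, and Proposition \ref{prop:two} suffices. It also suffices if $M\leq\sqrt m\,V\ln r$. We may therefore assume
\begin{equation}\label{eq:regime}
L>L_0,\qquad\sqrt m\,V\ln r<M .
\end{equation}

Take $D=\lceil2L\rceil$ and $\alpha=1/(20D)$. Put $a_0=0$ and $a_j=c_jr^j$ for $j\geq1$. Then $|a_j|\leq|a_i|\,j/i\leq|a_i|\max(1,r^{j-i})$. Choose $p$ by Lemma \ref{lem:sep}, and let $\mu_0,\mu_1$ be the random measures of Section \ref{sec:sep}. Let $\beta$ be a fixed measure of mass $2m$, concentrated at one point. Define
\[
\lambda_h=\beta+\alpha\mu_h,\qquad P_h=\lambda_h/|\lambda_h|,\qquad e_h=\E F(\lambda_h).
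\]
The mean $\bar\lambda=\E\lambda_h$ does not depend on $h$ and has full support. Its mass $\bar m=2m+O(\alpha r^i)$ satisfies $\bar m\asymp m$.\\

\emph{Step 1: the means are separated.} We have $\phi(\alpha x)=\alpha\phi(x)+x\alpha\ln\alpha$, and $\lambda_0,\lambda_1$ have the same mean. So for a box of degree $j$, the difference $\E\phi(\lambda_{0,B})-\E\phi(\lambda_{1,B})$ is $\alpha$ times the integral \eqref{eq:G}, with the additional factor $e^{-t\beta_B/\alpha}$ in the integrand. It equals $\alpha G_p(r^{i-j})$ if $\beta_B=0$, and always lies between $0$ and this value. Since $G_p\lesssim1$,
\begin{equation}\label{eq:gap}
\Big|e_1-e_0-\alpha\sum_ja_jG_p(r^{i-j})\Big|\lesssim\alpha\sum_{B:\,\beta_B>0}|c_B| .
\end{equation}
The last sum is $\sum_{j\geq0}|c_j|\lesssim M$, while $\alpha|a_i|=\alpha LM\asymp M$. For $L_0$ large, Lemma \ref{lem:sep} gives $|e_1-e_0|\gtrsim M$.\\

\emph{Step 2: each ensemble is concentrated.} Write $\lambda=\lambda_h$ and $\epsilon=\lambda-\bar\lambda$. By \eqref{eq:linear},
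\[
F(\lambda)=F(\bar\lambda)+\sum_x\epsilon_xf_{\bar\lambda}(x)-\sum_Bc_B\zeta_B,\qquad\zeta_B=\lambda_B\ln\frac{\lambda_B}{\bar\lambda_B}-\epsilon_B .
\]
Consider a box of any degree $j\leq n$, and let $y=r^{i-j}$. By Lemma \ref{lem:w}(b), the cumulant of order $l\leq4$ of $\alpha\mu_{h,B}$ is $O(\alpha^ly)$. Because of the background, $\bar\lambda_B\gtrsim\alpha y$.

In particular the $\epsilon_x$ are independent, with $\Var\epsilon_x\lesssim\alpha\bar\lambda_x$. By Lemma \ref{lem:pointwise}, applied to $\bar\lambda/\bar m$, the linear term has variance $\lesssim\alpha mV^2\ln^2r$.

For $x\geq0$ we have $0\leq x\ln x-x+1\leq\min(|x-1|^2,|x-1|^{3/2})$. Hence
\[
\zeta_B^2\leq\min\big(\epsilon_B^4/\bar\lambda_B^2,\;|\epsilon_B|^3/\bar\lambda_B\big).
\]
If $y\geq1$, then $\E\epsilon_B^4\lesssim\alpha^4y^2$. If $y\leq1$, then $\E|\epsilon_B|^3\lesssim\E(\alpha\mu_{h,B})^3\lesssim\alpha^3y$. In both cases $\E\zeta_B^2\lesssim\alpha^2$. By \eqref{eq:sd} and \eqref{eq:sum}, $\sd(\sum_Bc_B\zeta_B)\lesssim\alpha M$.

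Finally, $|\bar mF(P_h)-F(\lambda)|\leq V\ln r\,\big||\lambda|-\bar m\big|$, and $\Var|\lambda|\lesssim\alpha m$. Altogether,
\begin{equation}\label{eq:conc}
\|\bar mF(P_h)-e_h\|_2\lesssim\alpha M+\sqrt{\alpha m}\,V\ln r .
\end{equation}
By \eqref{eq:regime}, this is $O(\sqrt\alpha\,M)$.\\

\emph{Step 3: the samples are indistinguishable.} Given $\lambda_h$, observe independent Poisson counts with means $\lambda_{h,x}$. They can be generated by letting each atom $(x,u)$ of $\mu_h$ emit a Poisson number of copies of $x$, with mean $\alpha u$, and adding the counts due to $\beta$. The contributions of $\beta$ and of the background do not depend on $h$.

By the marking theorem \cite{LP}, the numbers of the remaining atoms that emit exactly $l=1,2,\dots$ copies are independent Poisson variables. Their means are $r^i\int e^{-\alpha u}(\alpha u)^l/l!\;d\nu_h(u)$, and the positions of these atoms are independent and uniform. The total variation distance between two Poisson laws is at most the difference of their means. So the distance between the two unconditional laws of the data is at most
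\[
r^i\sum_{l\geq1}\Big|\sum_uw_ue^{-\alpha u}\frac{(\alpha u)^l}{l!}\Big|\leq r^i\sum_u|w_u|\sum_{q>D}\frac{(2\alpha u)^q}{q!}\lesssim e^{L-D}\leq e^{-L}.
\]
For the first inequality we expanded the exponential and removed the powers $u,\dots,u^D$ by Lemma \ref{lem:w}(a). For the second we used $2\alpha u\leq D/10$, which gives $(2\alpha u)^q/q!\leq(e/10)^q\leq e^{-q}$.\\

\emph{Step 4: conclusion.} Given $\lambda_h$, the data, listed in random order, are an independent sample from $P_h$ whose size is Poisson with mean $|\lambda_h|\geq2m$. The size is at least $m$ with probability at least $1-2/m$.

Suppose that an estimator $\widehat F$ has error at most $\delta M/m$ for all laws. Apply it to the first $m$ observations, and guess the $h$ for which $e_h$ is nearer to $\bar m\widehat F$. If the sample is too short, guess arbitrarily. By Steps 1 and 2 and Chebyshev's inequality, each error probability is $O(\delta^2+\alpha+1/m)$. By Step 3, the two error probabilities have sum at least $1-O(e^{-L})$. For $L_0$ large this forces $\delta\gtrsim1$.
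\end{proof}

\subsection{Testing the sign of $I_k$}\label{sec:sign}

\begin{proof}[Proof of Theorem \ref{thm:sign}]
For $r\geq4$, optimality follows from \eqref{eq:Ik}, by taking the sign of an estimator with error at most $1/2$.

For the lower bound, let $F=I_k$ and $m=\lfloor\delta M\rfloor$, with $\delta>0$ small and fixed, and let $k\to\infty$ with $r$ fixed. Then $r^k=o(m)$. The degrees $j\leq k/2$ contribute $O((2\sqrt r)^k)=o(M)$ to the maximum defining $M$. So $i>k/2$ and $\alpha=O(1/k)$.

We repeat the proof of Proposition \ref{prop:hidden} with
\[
\beta=2m\big((1-s)Q^++sQ^-\big),\qquad0\leq s\leq1,
\]
where $Q^\pm$ are the laws of Corollary \ref{cor:signs}, both supported on $[2]^k\subset[r]^k$. The form of $\beta$ was used only after \eqref{eq:gap}. Now $\sum_{\beta_B>0}|c_B|\leq3^k=o(M)$, so again $|e_1-e_0|\gtrsim M$. The right-hand side of \eqref{eq:conc} is $o(M)$, because $\alpha V^2=O(4^k/k^2)=o(M)$ for $r\geq3$. Step 3 is unchanged. All of this is uniform in $s$.

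It remains to center the two ensembles at zero. View $P_h$ as a mixture of the normalizations of $\beta$ and $\alpha\mu_h$, and let $Z$ indicate the component. Hu's identity $I_k(X)-I_k(X|Z)=I_{k+1}(X;Z)$ reads
\[
F(\lambda_h)-F(\beta)-F(\alpha\mu_h)=|\lambda_h|\,I_{k+1}(X_1;\dots;X_k;Z).
\]
Proposition \ref{prop:ineq} gives $|I_{k+1}|\leq2VH(Z)$, and $H(Z)\leq2\sqrt{\alpha|\mu_h|/|\lambda_h|}$. Therefore
\[
|F(\lambda_h)-F(\beta)|\leq V\Big(\alpha|\mu_h|\ln r+4\sqrt{\alpha|\mu_h|\,|\lambda_h|}\Big).
\]
Since $\alpha\E|\mu_h|=o(m)$, the Cauchy--Schwarz inequality gives $e_h=F(\beta)+o(mV)$. By Corollary \ref{cor:signs}, $e_0+e_1$ is positive for $s=0$ and negative for $s=1$. It is continuous in $s$, so we can choose $s$ with $e_0=-e_1$, and then $|e_h|\gtrsim M$.

By \eqref{eq:conc}, with probability tending to $1$, $I_k(P_h)$ has the sign of $e_h$ and $|I_k(P_h)|\gtrsim M/m\geq1/\delta$. For $\delta$ small this absolute value is at least $1$. A test as in the statement, applied to the first $m$ observations as in Step 4, would recover $h$ with both error probabilities at most $1/3+o(1)$. This contradicts Step 3.
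\end{proof}

\end{document}
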